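# COMPLETE LOCAL MINIMIZING SETS AND EPI-LIMITS OF SMOOTH POLYAK–ŁOJASIEWICZ FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robinson proved that compact complete local minimizing (CLM) sets persist under epi-continuous perturbation. This restricts the problems that can be limits of smooth problems satisfying a Polyak–Łojasiewicz (PL) inequality with a fixed constant. We show that in $\mathbb R^n$, $n\ge2$, there is no other restriction apart from the inequality itself. A proper lower semicontinuous function is an epi-limit of $C^2$ (equivalently, $C^\infty$) $\mu$-PL functions if and only if it is $\mu$-PL and has either a unique minimizer or no compact CLM set. For $C^1$ approximations, the unique minimizer may be replaced by any compact connected set of minimizers. The approximations can be made to converge almost everywhere as well. We also find the Sobolev bounds that force the sublevel sets of a continuous limit to have trivial homotopy groups.

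AMS Subject Classification: 90C31, 49J45, 49J52

Key Words: Epi-convergence, complete local minimizing sets, Polyak–Łojasiewicz inequality, smoothing.

## SIGNIFICANCE AND EXPLANATION

The PL inequality is a standard reason why gradient methods succeed on nonconvex problems. Smooth functions satisfying it have very special solution sets, while for nonsmooth ones the solution set can be any nonempty closed set. This paper determines, in two or more variables, which nonsmooth problems are limits of smooth ones with no loss in the constant. The answer depends only on the bounded pieces of the solution set.

## 1. Introduction.

A persistence theorem can be read as an obstruction to approximation. Robinson [12] showed that if a function has a compact CLM set, then functions converging to it in the epigraphical sense eventually have CLM sets nearby. We ask whether this is the only topological obstruction to approximation by smooth functions $F$ satisfying the inequality of Polyak [10] and Łojasiewicz [8],
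$$|\nabla F|^2\ge 2\mu\,(F-\inf F),$$
with $\mu>0$ fixed. The role of this inequality in optimization is described in [7].

There is reason to expect many other obstructions. Rebjock and Boumal [11] proved that the minimizers of a $C^2$ PL function form a manifold. Boumal, Criscitiello and Rebjock [1] proved that a $C^\infty$ PL function on $\mathbb R^n$ is, up to a constant, the squared norm of a submersion with contractible zero set. In particular, a compact minimizing set is a point, a fact that they also credit to Ben Nejma. In contrast, Garrigos [5] observed that the squared distance to any nonempty closed set satisfies the nonsmooth PL inequality.

We show that for $n\ge2$ almost none of this rigidity survives epi-convergence. A proper lower semicontinuous function is an epi-limit of $C^\infty$ $\mu$-PL functions exactly when it is $\mu$-PL and its minimizing set either is a point or has no bounded component. For example, half the squared distance to the lines of a square grid in the plane is such a limit, with $\mu=1$, although it has infinitely many strict local maxima. Under locally uniform convergence, the only functions $\frac12\operatorname{dist}(\cdot,M)^2$ obtainable with $\mu=1$ are those with $M$ affine.

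The known constructions do not give this result. Smooth PL functions with a prescribed minimizing manifold are built in [1, Th. 1.5], but their values are not prescribed. The gradient-consistent epi-smoothings of Burke and Hoheisel [2] concern subdifferentially regular functions. The approximations of Czarnecki and Rifford [3] are uniform, and so have stationary points near every strict local maximum. A qualitative antecedent, with no gradient inequality, is Gutman's work [6] on approximating chains of continua by homeomorphic images of a fixed chain.

Section 2 derives the necessary conditions from Robinson's theorem. Section 3 contains the main construction: we show that most descent paths of a mollified semiconcave function avoid the set where mollification destroys the inequality, and we raise the function steeply away from those paths. Section 4 proves the characterization, and Section 5 treats stronger modes of convergence.

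## 2. Epi-limits of PL functions.

Throughout, $n\ge2$ and $\mu>0$. We write $B(x,r)$ for a closed ball, $B_r=B(0,r)$, $d_S$ for the distance to $S$, and vol for Lebesgue measure. For a proper lower semicontinuous (lsc) function $f:\mathbb R^n\to(-\infty,+\infty]$, let $f_*=\inf f$ and let $M(f)$ be its set of minimizers. A vector $v$ is a (Fréchet) subgradient, $v\in\hat\partial f(x)$, if $v=\nabla\varphi(x)$ for some $C^1$ function $\varphi$ with $\varphi\le f$ near $x$ and $\varphi(x)=f(x)$.

DEFINITION 2.1: A proper lsc function $f$ is *$\mu$-PL* if $f_*$ is finite and $|v|^2\ge2\mu(f(x)-f_*)$ whenever $v\in\hat\partial f(x)$.

A sequence $f_k$ *epi-converges* to $f$ if two conditions hold at each $x$. The first (epi-lsc) is that $\liminf f_k(x_k)\ge f(x)$ for every $x_k\to x$. The second (epi-usc) is that $\limsup f_k(x_k)\le f(x)$ for some $x_k\to x$.

DEFINITION 2.2 [12]: A nonempty set $V$ is a *CLM set* for $f$ with respect to an open set $W\supset V$ if $V$ is the set of minimizers of $f$ on $\operatorname{cl}W$.

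If $V$ is compact then $f$ is finite on $V$, since otherwise $V=\operatorname{cl}W=W$. We use the sequential case of [12, Th. 4.3].

PROPOSITION 2.3 (Robinson): *Let continuous functions $f_k$ epi-converge to a proper lsc $f$, and let $V$ be a compact CLM set for $f$ with respect to a bounded $W$. Then $\min_{\operatorname{cl}W}f_k\to\min_{\operatorname{cl}W}f$. For large $k$ the minimizers of $f_k$ on $\operatorname{cl}W$ lie in $W$, and all their cluster points lie in $V$.*

For PL functions the CLM sets have a simple description.

LEMMA 2.4: *If $f$ is $\mu$-PL, then $M(f)\neq\emptyset$, and the compact CLM sets of $f$ are the nonempty compact relatively open subsets of $M(f)$. There are none if and only if every component of $M(f)$ is unbounded.*

PROOF: Let $u=\sqrt{f-f_*}$, take $x_0$ with $u(x_0)<\infty$, and let $y$ minimize $u+\varepsilon|\cdot-x_0|^2$. Then $\varepsilon|y-x_0|^2\le u(x_0)$. If $u(y)>0$, then $4\varepsilon u(y)(x_0-y)\in\hat\partial f(y)$, so $16\varepsilon u(x_0)\ge2\mu$. Thus $y\in M(f)$ for small $\varepsilon$.

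At a point of a compact CLM set $V$ we have $0\in\hat\partial f$. Hence $V\subset M(f)$ and $V=M(f)\cap W$. Conversely, a compact relatively open $V\subset M(f)$ has a bounded open neighborhood $W$ with $M(f)\cap\operatorname{cl}W=V$. The last assertion follows from the Šura-Bura theorem: a compact component of a locally compact Hausdorff space has a base of compact open neighborhoods. ∎

The next lemma is the classical retraction argument of [8].

LEMMA 2.5: *Let $F$ be $C^1$ and $\mu$-PL, and let $\varepsilon>0$. There is a strong deformation retraction $H_s$, $0\le s\le1$, of $\mathbb R^n$ onto $M(F)$, along which $F$ does not increase, such that*
$$|H_s(x)-x|\le(1+\varepsilon)\sqrt{2(F(x)-F_*)/\mu}.\tag{2.1}$$
*If $F$ is $C^2$, then $M(F)$ is a $C^1$ submanifold without boundary, and it is a point if it is bounded.*

PROOF: The function $u=\sqrt{2(F-F_*)/\mu}$ satisfies $|\nabla u|\ge1$ off $M(F)$. A partition of unity gives a smooth field $X$ there with $|X|<1+\varepsilon$ and $\langle X,\nabla u\rangle>1$. The orbit of $-X$ from $x$ reaches $M(F)$ within time $u(x)$, and we keep it constant afterwards. The length remaining after any point $y$ is at most $(1+\varepsilon)u(y)$, so the stopped flow is jointly continuous. Let $H_s(x)$ be its position at time $su(x)$.

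The submanifold assertion is the result of [11] quoted above. A compact manifold of positive dimension without boundary has nonzero top homology mod 2, and so is not contractible. ∎

PROPOSITION 2.6: *Let $C^1$ $\mu$-PL functions $f_k$ epi-converge to a proper lsc $f$. Then $f$ is $\mu$-PL and $\min f_k\to f_*$. If $f$ has a compact CLM set, then $M(f)$ is compact and connected. If in addition the $f_k$ are $C^2$, it is a point.*

PROOF: Let $v=\nabla\varphi(x)\in\hat\partial f(x)$ as above. Apply Proposition 2.3 to $f_k-\varphi+|\cdot-x|^2$, with $V=\{x\}$. This gives points with
$$x_k\to x,\qquad f_k(x_k)\to f(x),\qquad\nabla f_k(x_k)\to v\tag{2.2}$$
(compare [13, Cor. 8.47]).

A proper lsc function has a subgradient somewhere. Using (2.2) at such a point, we see from the PL inequality that $m_k=\min f_k$ is bounded, and from (2.1) that the sets $M(f_k)$ meet a fixed ball. Epi-lsc then gives $\liminf m_k\ge f_*$, and epi-usc gives $\limsup m_k\le f_*$. Passing to the limit with (2.2) shows that $f$ is $\mu$-PL. Epi-usc and (2.1) also give
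$$d_{M(f_k)}(x)\to0\quad\text{for every }x\in M(f).\tag{2.3}$$

Let $V$ be a compact CLM set, with $W$ bounded and $M(f)\cap\operatorname{cl}W=V$. For large $k$ the set $M(f_k)$ meets $W$ by (2.3), and then misses $\partial W$ by Proposition 2.3. Being connected, it lies in $W$. Now (2.3) gives $M(f)=V$. Since this holds for every compact CLM set, Lemma 2.4 shows that $M(f)$ is connected. In the $C^2$ case these $M(f_k)$ are points, and so is $M(f)$ by (2.3). ∎

The next two sections show that these conditions are sufficient.

## 3. Smoothing of semiconcave PL functions.

We first treat functions that are already well behaved near their minimizers.

DEFINITION 3.1: A *core* is a set $\Gamma=\psi(\Gamma_0)$, where $\psi$ is a $C^\infty$ diffeomorphism of $\mathbb R^n$ equal to the identity outside a compact set, and $\Gamma_0$ is either an affine subspace of dimension at most $n-1$ (*affine type*) or a closed ball of positive radius (*ball type*).

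In this section we fix a core $\Gamma$, numbers $\lambda>0$ and $0<\nu<\mu_1\le1/\lambda$, and a function $g:\mathbb R^n\to[0,\infty)$ with the following properties:

1) $g-|\cdot|^2/(2\lambda)$ is concave.
2) For some $r_0>0$, $g=d_\Gamma^2/(2\lambda)$ where $d_\Gamma\le r_0$, and $g$ is bounded away from zero elsewhere.
3) $|\nabla g|^2\ge2\mu_1g$ almost everywhere.

We also fix a compact set $A$ and a number $\varepsilon>0$.

Put $q=d_{\Gamma_0}^2\circ\psi^{-1}$. Off $\Gamma$ this function is smooth and has no stationary points. On a tubular neighborhood $O=\{d_\Gamma<r_1\}$, with $r_1\le r_0$, the function $g$ is $C^\infty$ in the affine case. In the ball case it is $C^{1,1}$ on $O$ and $C^\infty$ on $O\setminus\Gamma$.

Along a unit normal ray leaving $\Gamma$, the function $q$ is smooth in the distance $t\geq0$ and has the form $ct^2+O(t^3)$ with $c>0$. This is uniform over the rays, because $\psi$ is the identity at infinity. We may therefore fix $\sigma>0$ with
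$$\{q\le3\sigma\}\subset O,\qquad\langle\nabla g,\nabla q\rangle>0\ \text{ on }\{0<q\le3\sigma\}.\tag{3.1}$$
Let $N=\{q\le\sigma\}$. On $N\setminus\Gamma$ we have $|\nabla g|^2=2g/\lambda>2\nu g$.

Mollification can create stationary points along the creases of $g$. The following lemma shows that most descent paths never meet the set where the inequality fails. The volume estimate in its proof is the bounded-compression estimate familiar from [4].

LEMMA 3.2: *There are a function $G\ge0$, equal to $g$ on $\{q\le2\sigma\}$ and $C^\infty$ off $\Gamma$, and a compact set $A'\subset A\setminus N$, such that:*

*a) $|G-g|\le\varepsilon$ on $A$, and $\operatorname{vol}(A\setminus(N\cup A'))<\varepsilon$.*

*b) The orbit of $-\nabla G$ from each point of $A'$ reaches $N$ in finite time, and $|\nabla G|^2>2\nu G>0$ along it up to and including that time.*

PROOF: Let $\theta$, with values in $[0,1]$, be a smooth function of $q$ that equals 1 for $q\le2\sigma$ and 0 for $q\ge3\sigma$. Let $g_j$ be standard mollifications of $g$, and put $G_j=\theta g+(1-\theta)g_j$. Then $G_j\to g$ locally uniformly and $\nabla G_j\to\nabla g$ almost everywhere.

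Set $\gamma=\inf_{q\ge\sigma}g>0$ and $b=1+\max_Ag$. Choose $T>0$ with $be^{-2\nu T}<\gamma/2$. Choose a closed ball $L$ whose interior contains every point within distance $\sqrt{2b/\nu}$ of $A$, and let $\Omega=(\operatorname{int}L)\setminus N$.

We have $\nabla^2g_j\le I/\lambda$, and $G_j-g_j=\theta(g-g_j)$ tends to zero in $C^2$ on $\operatorname{cl}\Omega$. Hence there is $C>0$ such that, for large $j$,
$$\nabla^2G_j\le CI\ \text{ and }\ G_j\ge\gamma/2\ \text{ on }\operatorname{cl}\Omega,\qquad G_j\le b\ \text{ on }A.$$
Fix $\nu_1\in(\nu,\mu_1)$ and $h>0$ with $e^{-2Ch}\nu_1>\nu$. Define
$$Q_j=|\nabla G_j|^2/(2G_j),\qquad E_j=\{x\in\Omega\mid Q_j(x)<\nu_1\}.$$
By property 3), $\operatorname{vol}E_j\to0$.

For $x\in A\setminus N$, let $x(t)$ be the orbit of $-\nabla G_j$, and let $\tau(x)\le\infty$ be its exit time from $\Omega$. The one-sided Hessian bound has two consequences.

First, $\frac d{dt}|\nabla G_j|^2\ge-2C|\nabla G_j|^2$ along the orbit, while $G_j$ does not increase. Therefore
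$$Q_j(x(t))\ge e^{-2C(t-s)}Q_j(x(s))\qquad(0\le s\le t<\tau(x)).\tag{3.2}$$

Second, on $\{\tau>t\}$ the map $x\mapsto x(t)$ is injective, with Jacobian $\exp(-\int_0^t\Delta G_j)\ge e^{-nCt}$. Let $m_j(x)$ be the time the orbit spends in $E_j$ before $\min(T,\tau(x))$. By Fubini's theorem,
$$\int_{A\setminus N}m_j\le Te^{nCT}\operatorname{vol}E_j\to0.$$

Call $x$ *good* if $x\notin E_j$ and $m_j(x)<h$. The volume of the remaining points of $A\setminus N$ tends to zero. Thus for a large $j$ we can satisfy a) with $G=G_j$ and a compact set $A'$ of good points.

Let $x$ be good and $t<\min(T,\tau(x))$. There is $s\in[\max(0,t-h),t]$ with $x(s)\notin E_j$, so (3.2) gives $Q_j(x(t))\ge e^{-2Ch}\nu_1>\nu$. It follows that $G(x(t))\le be^{-2\nu t}$, and hence $\tau(x)<T$. It also follows that $\frac d{dt}\sqrt{2G/\nu}\le-|\nabla G|$. The orbit therefore has length at most $\sqrt{2b/\nu}$ and cannot reach $\partial L$. So it leaves $\Omega$ through $N$, which proves b). ∎

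Next we enclose these paths in a region whose exterior carries a function without stationary points.

LEMMA 3.3: *There is a $C^\infty$ diffeomorphism $\phi$, equal to the identity on $\Gamma$ and outside a compact set, such that $\rho=q\circ\phi$ and $D=\{\rho\le\sigma\}$ satisfy:*

*a) $N\cup A'\subset D$.*

*b) $|\nabla G|^2>2\nu G>0$ on $D\setminus\Gamma$.*

*c) $\langle\nabla G,\nabla\rho\rangle>0$ on $\{\rho=\sigma\}$.*

PROOF: Let $U$ be the open set of points off $\Gamma$ where $|\nabla G|^2>2\nu G>0$. By (3.1), the orbits from $A'$ enter $N$ transversally. Their entrance times are therefore continuous and bounded by some $T$, and the orbit segments up to entrance form a compact subset of $U$.

Take $\zeta\in C_c^\infty(U)$, with $\zeta\ge0$, equal to 1 near that subset. Let $Y_t$ be the flow of $-\zeta\nabla G$, and put $\phi=Y_T$. By (3.1), $Y_t(N)\subset N$ for $t\ge0$. This and the choice of $T$ give a). Points outside $\operatorname{supp}\zeta$ are fixed, so $D\setminus N\subset U$, which gives b).

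For c), let $\rho(x)=\sigma$ and $y=\phi(x)$, so that $q(y)=\sigma$. A flow preserves its own vector field, so
$$\zeta(x)\langle\nabla G(x),\nabla\rho(x)\rangle=\zeta(y)\langle\nabla G(y),\nabla q(y)\rangle.$$
If $\zeta(x)>0$, the field is nonzero at $x$, hence at $y$, and (3.1) applies. If $\zeta(x)=0$, then also $\nabla\zeta(x)=0$, because $\zeta\ge0$. The field and its derivative then vanish at $x$, so $y=x$ and $D\phi(x)=I$. Again (3.1) applies. ∎

It remains to raise $G$ outside $D$.

PROPOSITION 3.4: *There is a $\nu$-PL function $F$ with globally Lipschitz gradient, $\min F=0$ and $M(F)=\Gamma$, such that*
$$F\ge g-\varepsilon\ \text{ on }A,\qquad\operatorname{vol}\{x\in A\mid F(x)>g(x)+\varepsilon\}<\varepsilon.\tag{3.3}$$
*Near $\Gamma$ we have $F=d_\Gamma^2/(2\lambda)$. If $\Gamma$ has affine type, then $F$ is $C^\infty$.*

PROOF: Outside a large ball containing $A$, we have $\rho=q=d_{\Gamma_0}^2$, and $G=\rho/(2\lambda)$ at those points where $q\le2\sigma$. Using a cutoff equal to 1 on that ball, interpolate between $G$ and $\rho/(2\lambda)$. This changes nothing on $A$ or near $D$. We may thus assume that outside some closed ball $L_1$,
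$$\rho=d_{\Gamma_0}^2,\qquad G=\rho/(2\lambda).$$

Let $\chi$ be a smooth convex function that vanishes on $(-\infty,\sigma]$, has $\chi'>0$ on $(\sigma,\infty)$, and is affine on $[2\sigma,\infty)$. Then $\chi(t)\le(t-\sigma)\chi'(t)$ for $t\ge\sigma$. For $\Lambda>0$ set
$$F=G+\Lambda\chi(\rho).$$
This function is nonnegative, vanishes exactly on $\Gamma$, and equals $G$ on $D$. Lemmas 3.2 and 3.3 give (3.3). The stated smoothness is clear, and the Hessian is bounded outside $L_1$, so $\nabla F$ is Lipschitz.

The inequality $|\nabla F|^2\ge2\nu F$ holds on $D$ by Lemma 3.3. We check it on three further regions.

*Outside $L_1$.* Put $w=1/(2\lambda)+\Lambda\chi'(\rho)$. Then $F\le w\rho$ and $|\nabla\rho|^2=4\rho$, so
$$|\nabla F|^2=4w^2\rho\ge4wF\ge2F/\lambda\ge2\nu F.$$

*On a collar $L_1\cap\{\sigma\le\rho\le\sigma+\omega\}$.* By Lemma 3.3 and compactness, there are $a,\omega>0$, independent of $\Lambda$, such that $\nu\omega\le a$ and, on this collar,
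$$\langle\nabla G,\nabla\rho\rangle\ge0,\qquad|\nabla G|^2\ge2\nu G+a,\qquad|\nabla\rho|^2\ge a.$$
With $w=\Lambda\chi'(\rho)$ we have $F\le G+\omega w$. Hence
$$|\nabla F|^2\ge2\nu G+a(1+w^2)\ge2\nu G+2aw\ge2\nu F.$$

*On $L_1\cap\{\rho\ge\sigma+\omega\}$.* This set is compact, and $\chi'(\rho)|\nabla\rho|$ is bounded away from zero on it. Thus $|\nabla F|^2$ grows uniformly like $\Lambda^2$, while $F=O(\Lambda)$. A large $\Lambda$ completes the proof. ∎

## 4. Characterization of the limits.

To apply Proposition 3.4 we must replace the minimizing set by a core. This is where the hypothesis on CLM sets enters.

Let $f$ be $\mu$-PL with $f_*=0$, and write $M=M(f)$. If $M$ is compact and connected, put $r=\infty$, $B_r=\mathbb R^n$ and $K=M$. If $f$ has no compact CLM set, let $0<r<\infty$ and put $K=(M\cap B_r)\cup\partial B_r$.

LEMMA 4.1: *In either case, for each $\eta>0$ there is a core $\Gamma$ with*
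$$d_\Gamma\le\eta\ \text{ on }K,\qquad d_M\le\eta\ \text{ on }\Gamma\cap B_{r-\eta}.\tag{4.1}$$
*If $M$ is a point, we can take $\Gamma=M$. If $f$ has no compact CLM set, we can take $\Gamma$ of affine type, with any prescribed dimension $d\in\{1,\dots,n-1\}$.*

PROOF: The case of a point is immediate. In general, we claim that $K$ is connected. If $r<\infty$ and a component of $M\cap B_r$ missed $\partial B_r$, it would lie in a relatively open and closed subset of $M\cap B_r$ missing $\partial B_r$. By Lemma 2.4 that subset would be a compact CLM set. So every component meets the connected set $\partial B_r$, which proves the claim.

The open set $W=\{d_K<\eta\}\cup(\mathbb R^n\setminus B_r)$ is therefore connected. Choose $\Gamma_0\subset W$ to be a small ball if $r=\infty$, and a $d$-dimensional affine subspace otherwise. Since $n\ge2$, the compactly supported diffeomorphisms of $W$ act transitively on tuples of distinct points of any given finite length [9]. Choose one, $\psi$, taking finitely many points of $\Gamma_0$ onto an $\eta$-net of $K$. Then $\Gamma=\psi(\Gamma_0)\subset W$ satisfies (4.1). ∎

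Now let $\delta>0$ and $0<\lambda\le1/(4\mu)$, and take $\Gamma$ from Lemma 4.1 with $2\eta=\delta\sqrt{2\lambda}$. Define an lsc function $\tilde f$ and its Moreau envelope by
$$\tilde f(y)=\begin{cases}0&y\in\Gamma,\\(\sqrt{f(y)}+\delta)^2&y\in B_r\setminus\Gamma,\\+\infty&\text{otherwise,}\end{cases}\qquad g(x)=\min_y\Big\{\tilde f(y)+\frac{|x-y|^2}{2\lambda}\Big\}.\tag{4.2}$$

LEMMA 4.2: *The function $g$ has properties 1)–3) of Section 3, with $1/\mu_1=1/\mu+\lambda$.*

PROOF: Property 1) holds for every finite Moreau envelope. Property 2) follows from
$$\min\{\delta^2,d_\Gamma^2/(2\lambda)\}\le g\le d_\Gamma^2/(2\lambda).$$
For 3), let $g$ be differentiable at $x$ and let $y$ attain the minimum in (4.2). Then $v=\nabla g(x)=(x-y)/\lambda$ belongs to $\hat\partial\tilde f(y)$, and $g(x)=\tilde f(y)+\lambda|v|^2/2$. We must show that $g(x)\le|v|^2/(2\mu_1)$. This is clear if $y\in\Gamma$.

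If $y\in K\setminus\Gamma$, then (4.1) gives $\delta^2\le g(x)\le(|x-y|+\eta)^2/(2\lambda)$. Hence $|x-y|\ge\eta$, and
$$g(x)\le2\lambda|v|^2\le|v|^2/(2\mu).$$

In the remaining case $y$ is interior to $B_r\setminus\Gamma$ and $f(y)>0$. If $\varphi$ touches $\tilde f$ from below at $y$, then $(\sqrt\varphi-\delta)^2$ touches $f$ from below there. Thus $(f(y)/\tilde f(y))^{1/2}v\in\hat\partial f(y)$. The PL inequality gives $\tilde f(y)\le|v|^2/(2\mu)$, as required. ∎

THEOREM 4.3: *Let $n\ge2$, $\mu>0$, and let $f:\mathbb R^n\to(-\infty,+\infty]$ be proper and lsc.*

*a) $f$ is an epi-limit of $C^2$ $\mu$-PL functions if and only if $f$ is $\mu$-PL and either $M(f)$ is a point or $f$ has no compact CLM set. The approximations can then be taken $C^\infty$.*

*b) $f$ is an epi-limit of $C^1$ $\mu$-PL functions if and only if $f$ is $\mu$-PL and either $M(f)$ is compact and connected or $f$ has no compact CLM set.*

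*In both parts, the approximations can be chosen to converge to $f$ almost everywhere as well, each having minimum value $f_*$ and a globally Lipschitz gradient. If $f$ has no compact CLM set, their minimizing sets can be taken diffeomorphic to $\mathbb R^d$, for any prescribed $d\in\{1,\dots,n-1\}$.*

PROOF: Necessity is Proposition 2.6. For sufficiency assume $f_*=0$. Take $\delta_k=1/k$, $\lambda_k=1/(4\mu k)$, and $r_k=k$ or $r_k=\infty$ according to the case. Let $\Gamma_k$ and $g_k$ be given by Lemma 4.1 and (4.2), using cores of affine type whenever $M$ is a point or $f$ has no compact CLM set.

Taking $y=x$ in (4.2) shows that
$$\limsup g_k(x)\le f(x)\quad\text{for every }x.\tag{4.3}$$
We also have
$$\liminf g_k(x_k)\ge f(x)\quad\text{whenever }x_k\to x.\tag{4.4}$$
Indeed, along a subsequence on which $g_k(x_k)$ is bounded, the minimizers $y_k$ in (4.2) tend to $x$. If $y_k\in\Gamma_k$ infinitely often, then $f(x)=0$ by (4.1). Otherwise $g_k(x_k)\ge f(y_k)$ eventually, and lower semicontinuity applies.

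Choose $s_k\in(0,1/k]$ so that $|g_k(x)-g_k(x')|\le1/k$ for $x,x'\in B_k$ with $|x-x'|\le s_k$. Choose $0<\varepsilon_k<\min(2^{-k},\operatorname{vol}B_{s_k})$, and $0<\nu_k<(1/\mu+\lambda_k)^{-1}$ with $\nu_k\to\mu$. Proposition 3.4, with $A=B_k$, gives $\nu_k$-PL functions $F_k$.

The first inequality in (3.3), together with (4.4), shows that this sequence is epi-lsc everywhere. For $x\in B_{k-1}$, the second inequality gives $x_k\in B(x,s_k)$ with $F_k(x_k)\le g_k(x)+1/k+\varepsilon_k$. By (4.3) the sequence is epi-usc everywhere. By the Borel–Cantelli lemma, almost every $x$ satisfies $F_k(x)\le g_k(x)+\varepsilon_k$ for all large $k$, so $F_k\to f$ almost everywhere.

Finally, $f_k=(\mu/\nu_k)F_k$ is $\mu$-PL and has the same limits. ∎

When there is no compact CLM set, the residuals of single, uniformly regular equations already suffice.

COROLLARY 4.4: *If $f$ is $\mu$-PL and every component of $M(f)$ is unbounded, there are $C^\infty$ functions $h_k:\mathbb R^n\to\mathbb R$ with $|\nabla h_k|\ge\sqrt\mu$ everywhere, such that $f_*+\frac12h_k^2$ epi-converges to $f$.*

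PROOF: Take $d=n-1$ in Theorem 4.3, and let $h_k=\pm\sqrt{2(f_k-f_*)}$ with opposite signs on the two sides of $\Gamma_k$. Near $\Gamma_k$ this is a multiple of the signed distance, so it is smooth. The gradient bound is the PL inequality off $\Gamma_k$, and extends to $\Gamma_k$ by continuity. ∎

The assumption $n\ge2$ is needed. On the line, the minimizing set of a $C^2$ PL function is a point or the whole line. The proof of Proposition 2.6 then shows that $\frac12d_{[0,\infty)}^2$ is not an epi-limit of $C^2$ 1-PL functions.

## 5. How far the convergence can be strengthened.

The functions constructed above are very steep on small sets, and we have given no bound on their derivatives that is uniform in $k$. Such bounds impose further conditions on the limit. The next proof restricts Sobolev functions to generic polyhedra, as in White [15].

THEOREM 5.1: *Let $1<p<\infty$. Suppose that $C^1$ $\mu$-PL functions $f_k$ are bounded in $W^{1,p}_{\rm loc}(\mathbb R^n)$, and converge to a finite continuous $f$ both epigraphically and almost everywhere. Then for every $t>f_*$ the set $\{f<t\}$ is connected, and its homotopy group $\pi_i$ vanishes for $1\le i<p-1$. If $p>n-1$, the convergence is locally uniform.*

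PROOF: Let $S$ be a finite union of simplices of dimension less than $p$. By Fubini's theorem and Fatou's lemma, for almost every $a\in B_1$ some subsequence of $f_k$ is bounded in $W^{1,p}$ on every simplex of $S+a$, and converges to $f$ almost everywhere on each. By Morrey's compact embedding, that subsequence converges uniformly on $S+a$.

Let $\Delta$ be a simplex of dimension $i+1<p$, where $i\ge0$, and consider a map $\alpha:\partial\Delta\to\{f<t\}$. After a homotopy it is piecewise linear, and it extends to a piecewise linear map $\alpha:\Delta\to\mathbb R^n$. After a small translation and passage to a subsequence, $f_k\to f$ uniformly on $\alpha(\Delta)$. Thus for some $t_1<t$ and all large $k$, we have $f_k\le t_1$ on $\alpha(\partial\Delta)$.

Let $H^k$ be the deformation of Lemma 2.5 for $f_k$, with $\varepsilon=1$. The homotopy $H^k_s\circ\alpha|_{\partial\Delta}$, followed by the filling $H^k_1\circ\alpha$, contracts $\alpha|_{\partial\Delta}$ within $\{f_k\le t_1\}$. By (2.1) and Proposition 2.6, this takes place in a ball $B_R$ independent of $k$. Epi-lsc and continuity of $f$ give $B_R\cap\{f_k\le t_1\}\subset\{f<t\}$ for large $k$. This proves the first assertion.

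Now let $p>n-1$ and $x_k\to x$. Every stationary point of $f_k$ is a global minimizer, so $f_k$ attains its maximum over a cube on the boundary. Apply the first paragraph, along any subsequence, to boundaries of small cubes about $x$. This gives $\limsup f_k(x_k)\le f(x)$. Together with epi-lsc, it proves locally uniform convergence. ∎

The range $i<p-1$ cannot be enlarged.

PROPOSITION 5.2: *Let $2\le j\le n-1$, and let $f(y,z)=\frac12(|y|-1)^2$ on $\mathbb R^j\times\mathbb R^{n-j}$, so that $\pi_{j-1}(\{f<\frac12\})\ne0$. There are $C^\infty$ 1-PL functions converging to $f$ epigraphically, almost everywhere, and in $W^{1,j}_{\rm loc}$.*

PROOF: Let $k\ge2$. A point has zero $j$-capacity in $\mathbb R^j$. So there is a smooth, radially nonincreasing function $\zeta_k(y)$ with values in $[0,1]$, equal to 1 near 0 and supported in $|y|\le k^{-3}$, such that $\int|\nabla\zeta_k|^j\le k^{-3j}$.

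Put $R_k=(|y|^2+\varepsilon_k^2)^{1/2}$, with $0<\varepsilon_k\le1/k$ so small that $|\nabla R_k|\ge1-1/k$ wherever $\zeta_k\ne1$. Fix a smooth $\beta\ge0$ with $\beta(t)=t$ for $t\ge1$, and set
$$h_k=R_k-1+(1-\zeta_k)\,\beta(z_1+k)-(z_1+k).$$
Where $\zeta_k=1$, we have $\partial h_k/\partial z_1=-1$. Elsewhere the radial derivative in $y$ is at least $1-1/k$. Hence $f_k=\frac12(1-1/k)^{-2}h_k^2$ is 1-PL.

On a fixed compact set, $h_k=R_k-1-(z_1+k)\zeta_k$ for large $k$. Thus $h_k^2\ge(R_k-1)^2$ there, with equality for $|y|>k^{-3}$. This gives epi-convergence and convergence almost everywhere. On the part where $|y|\le k^{-3}$, we have $|h_k|\le Ck$ and $|\nabla h_k|\le C(1+k|\nabla\zeta_k|)$. The integral of $|f_k|^j+|\nabla f_k|^j$ over that part is therefore $O(k^{-j})$. Dominated convergence handles the rest. ∎

We finish with squared distances. For every nonempty closed $M$, the function $\frac12d_M^2$ is 1-PL [5]. By Theorem 4.3 it is an epi-limit of $C^\infty$ 1-PL functions exactly when $M$ is a point or has no bounded component. Locally uniform convergence gives a much smaller class.

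THEOREM 5.3: *Let $M\subset\mathbb R^n$ be nonempty and closed. Then $\frac12d_M^2$ is a locally uniform limit of $C^1$ 1-PL functions if and only if $M$ is convex. It is such a limit of $C^2$ 1-PL functions if and only if $M$ is an affine subspace.*

PROOF: For sufficiency, use the constant sequence. For necessity, let $P_k$ be the retraction $H_1$ of Lemma 2.5 for $f_k$, with $\varepsilon=1/k$. Since $\min f_k\to0$, we have, uniformly on bounded sets,
$$|P_k(x)-x|\le d_M(x)+o(1),\qquad d_M(P_k(x))=o(1).\tag{5.1}$$

To prove convexity we adapt a fixed point argument from the theory of Chebyshev sets (see [14]). Let $x_0\notin M$ and $R>0$. For large $k$ the map
$$x\mapsto x_0+R\,\frac{x_0-P_k(x)}{|x_0-P_k(x)|}$$
is continuous on $B(x_0,R)$, so it has a fixed point $x_k$. Then $|x_k-P_k(x_k)|=R+|x_0-P_k(x_k)|$. By (5.1), a cluster point $x_0+Re_R$, with $|e_R|=1$, lies at distance at least $R+d_M(x_0)$ from $M$. Letting $R\to\infty$ gives a unit vector $e$ with $\langle y-x_0,e\rangle\le-d_M(x_0)$ for all $y\in M$. Thus $M$ is an intersection of half-spaces.

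Now let the $f_k$ be $C^2$, and suppose that $M$ is not affine. We may assume that 0 is a relative boundary point of $M$. Choose $c$ in the relative interior with $|c|\le1$. Then the closed set $(M+c)/2$ misses 0.

Put $b_k=P_k(0)$, so that $b_k\to0$. On $M(f_k)\cap B_2$ consider the maps
$$J_s(x)=P_k((1-s)x+sc),\qquad0\le s\le\tfrac12,$$
which take values in the manifold $M(f_k)$. By (5.1) and convexity, $J_s(x)=(1-s)x+sc+o(1)$ uniformly. Hence, for large $k$, we have $J_s(x)\ne b_k$ whenever $|x|=2$, and $J_{1/2}$ misses $b_k$ altogether. But $J_0$ is the inclusion, whose mod 2 degree at $b_k$ is 1. This contradicts the homotopy invariance of degree. ∎
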